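# Pricing the Clique Sampler: A Short Proof of the Guarantee for Supervised Hypergraph Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Kleinberg reconstruct a hypergraph from its projection by sampling candidate cliques and then classifying them. Their main theorem says that a greedily optimized sampler collects more than $1-1/e$ times as many training hyperedges, in expectation, as the best sampler with the same budget. We prove this theorem in two displayed lines, with no auxiliary lemma, recurrence or invariant. The prices that the greedy algorithm pays form a staircase under a hyperbola, and the area of the staircase is the budget. We also give a direct proof of their worst-case bound for reconstruction by maximal cliques.

## 1 Introduction

A hypergraph records which groups of entities interact. Its projection keeps only the pairs, so any clique of the projection might have been a group, and there are usually too many cliques to inspect. Wang and Kleinberg [1, 2] therefore divide the candidates into *cells* and learn from a training hypergraph how to split a sampling budget among them.

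They choose the split greedily and prove that it is within a factor $1-1/e$ of the best one [1, Sec. 5.3]. This is the guarantee announced in their abstract, and we take it as their main theorem.

**The challenge.** Cells overlap, have unequal costs and may be sampled in part. The competing sampler therefore returns a union of many overlapping random sets.

**Previous work.** The original proof develops rules of calculation for random finite sets and uses them to bound how fast the gap to the optimum shrinks. Analyses of budgeted coverage use the same recurrence [3, 4]. The shortest earlier argument we know is Young's [5], which replaces the recurrence by a logarithmic invariant.

**Our approach.** We add up what the algorithm spends. Suppose the best sampler collects $q^*$ hyperedges with budget $\beta$. When the greedy algorithm holds $x$ hyperedges, new ones are available at a price of at most $\beta/(q^*-x)$ each. At these prices, the first $(1-1/e)q^*$ hyperedges cost less than $\beta$. The idea of pricing elements comes from the classical analysis of greedy set cover [6, 7].

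**Contributions.**

- We give a self-contained proof of the sampler guarantee, with its strict inequality, for every positive budget and every way of breaking ties.
- We prove the worst-case bound of [1, Sec. 4] by explicit examples, in place of three lemmas and a cited enumeration result.

## 2 Preliminaries

**Hypergraph.** A hypergraph $\mathcal H=(V,\mathcal E)$ consists of a finite set $V$ and a nonempty family $\mathcal E$ of distinct nonempty sets whose union is $V$. It is *Sperner* if no hyperedge contains another.

**Projected Graph.** The projection joins two nodes when some hyperedge contains both. We write $\mathcal M$ for its set of maximal cliques.

**Cells.** For $j=(n,k)$ with $1\le k\le n$, let

$$\mathcal Q_j=\{(S,C): S\subseteq C\in\mathcal M,\ |S|=k,\ |C|=n\},$$

$$\mathcal E_j=\{S\in\mathcal E:(S,C)\in\mathcal Q_j\text{ for some }C\}.$$

We call $j$ a *cell* if its *cost* $c_j=|\mathcal Q_j|$ is positive. Every hyperedge lies in a maximal clique, so it belongs to some $\mathcal E_j$.

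## 3 Task Definition

The optimization task of [1, Sec. 5.3 and App. A.4] is as follows.

- **Input:** a training hypergraph $\mathcal H$ and a budget $\beta>0$.
- **Output:** a *sampler*, meaning ratios $r_j\in[0,1]$ with $\sum_j r_jc_j\le\beta$.
- **Evaluation:** the *yield* $\mathbb E\,\big|\bigcup_j r_j\odot\mathcal E_j\big|$. Here the $r_j\odot\mathcal E_j$ are independent random subsets of the $\mathcal E_j$, and each member of $\mathcal E_j$ is kept with probability $r_j$.

Let $r^*$ be a sampler of maximum yield, and let $q^*$ be that yield. In [1] the budget constraint is an equality. Allowing an inequality can only increase $q^*$.

## 4 Clique Sampler

Given a set $\Gamma$ of hyperedges already collected, the *price* of cell $j$ is its cost per new hyperedge, $c_j/|\mathcal E_j\setminus\Gamma|$. The price is infinite if $\mathcal E_j\subseteq\Gamma$.

> **Algorithm 1** (Wang and Kleinberg). Start with $\Gamma=\emptyset$, all $r_j=0$, and remaining budget $b=\beta$. While $b>0$ and $\Gamma\ne\mathcal E$:
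>
> 1. Choose a cell $j$ of least price.
> 2. Set $r_j\gets\min\{1,b/c_j\}$.
> 3. Set $b\gets b-r_jc_j$ and $\Gamma\gets\Gamma\cup\mathcal E_j$.

The listing in [1] maximizes the reciprocal of the price and stores $\Gamma$ in separate parts, one for each hyperedge size. All hyperedges in a cell have the same size, so the two listings make the same choices. Only the last chosen cell can have $r_j<1$.

**Theorem 1** (Wang and Kleinberg). *The yield $q$ of the sampler returned by Algorithm 1 satisfies*

$$q>\Big(1-\frac1e\Big)q^*.$$

The proof is in Appendix A.1. To picture it, plot the price being paid against the yield $x$ reached so far. The graph is a staircase whose area is the budget spent, and it lies under the hyperbola $\beta/(q^*-x)$. The area under that hyperbola reaches $\beta$ only at $x=(1-1/e)q^*$, so the staircase must extend further.

**Relating to Earlier Proofs.** Each proof below compares one greedy choice with the optimum and then accounts for the whole run.

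| Proof | One choice | The whole run |
|---|---|---|
| Wang and Kleinberg [1] | Four rules for random finite sets and an eleven-step chain | Recurrence, product, AM–GM, and $(1-1/z)^z<1/e$ |
| Feldman, Nutov and Shoham [4, Lemmas 4–5] | Submodularity, against an integral optimum | Recurrence, product, and $1-x\le e^{-x}$ |
| Young [5] | A random set drawn from the fractional optimum | An invariant, checked by induction using $\ln x\le x-1$ |
| Appendix A.1 | One union bound | One area comparison |

The arguments in [4, 5] concern algorithms that take whole sets and give non-strict bounds, so they need some adaptation to yield Theorem 1. In our proof, a partly sampled cell is just a narrower step of the staircase, and strictness comes from the area comparison itself.

The saving over [1] is large. The saving over [5] is modest, and we claim no new technique: our final inequality is a strict form of Young's invariant at termination. Here it comes directly from adding up the spending, so it does not have to be guessed and then verified.

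**The Role of the Objective.** Theorem 1, like the proof in [1], concerns the yield defined by $\odot$. One could instead count the hyperedges hit by uniform draws of pairs from $\mathcal Q_j$, where a hyperedge may appear several times. The theorem fails for that count.

For an example, take as hyperedges the twelve edges of an octahedron and three 4-subsets of a disjoint 5-set, with $\beta=1$. Cell $(3,2)$ has price $24/12$ and cell $(5,4)$ has price $5/3$, and no other cell contains a hyperedge. The algorithm chooses $(5,4)$, where one draw succeeds with probability $3/5<1-1/e$. One draw from $(3,2)$ always succeeds.

## 5 Topological Analysis

The other quantitative theorem of [1] concerns the accuracy $|\mathcal E\cap\mathcal M|/|\mathcal E\cup\mathcal M|$ of reporting all maximal cliques as hyperedges. It says that the minimum accuracy over Sperner hypergraphs with $m$ hyperedges is at most $2^{-B}$, where

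$$B=\binom{m-1}{\lfloor m/2\rfloor-1}.$$

**Theorem 2.**

*(a) For every $m\ge3$, some Sperner hypergraph with $m$ hyperedges has accuracy $0$.*

*(b) For every $m\ge4$, some Sperner hypergraph with $m$ hyperedges has $\mathcal E\subseteq\mathcal M$ and $|\mathcal M|=2^B$.*

The proof is in Appendix A.2. Part (a) implies the stated bound. The case $m=2$ must be excluded, since two incomparable hyperedges are always recovered exactly.

Part (b) gives the count of maximal cliques on which the original proof rests. That proof takes the count from a bound on maximal intersecting families [8, Lemma 2.1]. We use the classical construction from complementary pairs of sets, which also underlies optimal clique covers of cocktail party graphs [9].

## 6 Additional Related Work

**Greedy Maximization.** The $1-1/e$ bound for monotone submodular functions with unit costs is due to Nemhauser, Wolsey and Fisher [10]. Wolsey [11] proved it for a continuous greedy algorithm under a knapsack constraint. Chekuri, Quanrud and Zhang [12, Lemma 2.1] state it for budgeted coverage against the linear programming optimum. Theorem 1 belongs to this family, though our proof invokes none of these results.

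**Continuous Analyses.** Kulik, Schwartz and Shachnai [13] study the greedy value as a function of the budget, using differential inequalities. They also use integrals like ours to estimate the greedy cost on a particular hard instance.

## 7 Conclusion

The sampler guarantee follows from two facts. The best sampler pays at least the greedy price for each new hyperedge, and the greedy payments add up to the budget. A natural next question is how to optimize the sampler when repeated appearances of a hyperedge within a cell are taken into account.

## References

[1] Y. Wang and J. Kleinberg. Supervised hypergraph reconstruction. arXiv:2211.13343, 2022.

[2] Y. Wang and J. Kleinberg. From graphs to hypergraphs: Hypergraph projection and its remediation. ICLR 2024. arXiv:2401.08519.

[3] S. Khuller, A. Moss and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters* 70 (1999), 39–45.

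[4] M. Feldman, Z. Nutov and E. Shoham. Practical budgeted submodular maximization. arXiv:2007.04937, 2020.

[5] N. E. Young. MaxCoverageByGreedy. CS260 course wiki, University of California, Riverside, 2004.

[6] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4 (1979), 233–235.

[7] V. V. Vazirani. *Approximation Algorithms*, Chapter 2. Springer, 2001.

[8] A. E. Brouwer, C. F. Mills, W. H. Mills and A. Verbeek. Counting families of mutually intersecting sets. *Electronic Journal of Combinatorics* 20(2) (2013), P8.

[9] D. A. Gregory and N. J. Pullman. On a clique covering problem of Orlin. *Discrete Mathematics* 41 (1982), 97–99.

[10] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14 (1978), 265–294.

[11] L. A. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research* 7 (1982), 410–425.

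[12] C. Chekuri, K. Quanrud and Z. Zhang. On approximating partial set cover and generalizations. arXiv:1907.04413, 2019.

[13] A. Kulik, R. Schwartz and H. Shachnai. A refined analysis of submodular greedy. arXiv:2102.12879, 2021.

## A Proofs

### A.1 Proof of Theorem 1

Let $0=q_0<q_1<\dots<q_z=q$ be the yields after successive iterations. Since $q>0$, we may assume $q<q^*$. The whole budget is then spent, because otherwise $q=|\mathcal E|\ge q^*$.

Suppose iteration $i$ starts from the set $\Gamma$ and chooses a cell of price $p_i$. All earlier cells were taken whole, so $q_{i-1}=|\Gamma|$ and this iteration spends $p_i(q_i-q_{i-1})$. No cell has a lower price, so

$$\beta\ \ge\ \sum_j r_j^*c_j\ \ge\ p_i\sum_j r_j^*\,|\mathcal E_j\setminus\Gamma|\ \ge\ p_i\,(q^*-q_{i-1}).$$

The last step is the union bound, since in expectation $r^*$ collects at least $q^*-|\Gamma|$ hyperedges outside $\Gamma$.

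Hence $p_i<\beta/(q^*-x)$ whenever $q_{i-1}<x\le q_i$. Adding up the spending gives

$$\beta=\sum_{i=1}^z p_i\,(q_i-q_{i-1})\ <\ \int_0^q\frac{\beta\,dx}{q^*-x}\ =\ \beta\ln\frac{q^*}{q^*-q}.$$

Thus $q^*-q<q^*/e$. ∎

### A.2 Proof of Theorem 2

(a) Take all $(m-1)$-subsets of an $m$-set $V$. Since $m\ge3$, the projection is complete. Its only maximal clique is $V$, which is not a hyperedge.

(b) Let $X=\{1,\dots,m\}$ and $h=\lfloor m/2\rfloor$. The nodes are the $B$ subsets of $X$ that have size $h$ and contain $1$, together with their complements. For $i\in X$, let the hyperedge $E_i$ consist of the nodes containing $i$. Two nodes are then adjacent exactly when they intersect as sets.

Any two of the original sets share the element $1$. Any two complements intersect, since each contains more than half of $X\setminus\{1\}$. An original set $S$ misses a complement $X\setminus T$ only if $S\subseteq T$, that is, $S=T$.

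The only nonadjacent pairs are therefore the $B$ complementary pairs. The maximal cliques are the $2^B$ ways of choosing one node from each pair, and each $E_i$ is such a choice.

Finally, if $i<j$, some $h$-set contains $1$ and $i$ but not $j$, because $2\le h\le m-1$. So the $E_i$ are $m$ distinct maximal cliques, and in particular they form a Sperner hypergraph. ∎
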